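\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\os}[1]{u_{\langle #1\rangle}}
\newtheorem{theorem}{Theorem}

\title{Short Proofs for a Model That Balances Fairness and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social welfare function intended for optimization should respond properly
to redistribution and admit a strong mixed integer formulation. Chen and
Hooker (2020) established both properties for a sequence of functions that
combine leximax fairness with total utility. We give simpler proofs at full
strength. One identity and a count replace the nine cases used to verify the
Chateauneuf-Moyes transfer condition. Averaging over the vertices of a cube
replaces the multiplier argument for sharpness. The valid inequalities
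follow because a convex function lies below its chord. As by-products, we
extend the transfer property of the continuous functions to transfers of any
size and obtain a sharp model for every stage of the procedure.
\end{abstract}

\section{Introduction}

A planner who allocates treatments or emergency shelters usually wants to
help the worst-off without giving up too much total benefit. Hooker and
Williams (2012) expressed this aim as a social welfare function (SWF) that
favors everyone within a threshold $\Delta$ of the lowest utility. Chen and
Hooker (2020), hereafter CH, extended it to a sequence $F_1,\ldots,F_n$.
Stage $k$ of their procedure fixes the $k$th smallest utility by maximizing
$F_k$ in a mixed integer/linear programming (MILP) model.

CH do not single out one theorem as their main result. Their justification
of the method has four parts, and we prove all four:
\begin{enumerate}
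\item Every $F_k$ satisfies the Chateauneuf-Moyes condition (CH Theorems 2, 3).
\item The MILP models are correct (CH Theorems 4, 5, 8, 10).
\item The first-stage model is sharp (CH Theorems 6, 11).
\item Two families of inequalities are valid at later stages (CH Theorems 7, 12).
\end{enumerate}
Parts 2--4 apply to groups as well as individuals. Our proofs cover both
settings at once and rely on no result from the literature.

Section~\ref{sec:lit} compares the existing proofs with ours, and
Section~\ref{sec:def} defines the SWFs. Part 1 is proved in
Section~\ref{sec:CM}, part 2 in Section~\ref{sec:MILP}, and parts 3 and 4 in
Section~\ref{sec:valid}. Section~\ref{sec:new} is a supplement on which
nothing else depends. It gives a smaller, sharp model for the later stages.

\section{Existing Proofs and Related Techniques}\label{sec:lit}

The simplest earlier proofs we know are those in CH. Our comparisons and
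theorem numbers refer to that text. We have not examined the proofs in its
journal version (Chen and Hooker 2022).

\subsection{The Transfer Condition}

CH classify a transfer by the ranks of its recipients and donors, and they
tabulate the gain and loss for each class. There are three cases for $k=1$
and six for $k\geq2$, one of which requires a chain of estimates and an
integrality argument. We start from the known fact that these transfers
never widen a utility gap (Chateauneuf and Moyes 2005; see Preston 2006 for
orderings based on gaps). Our contribution is identity (\ref{eq:key}). It
splits off the total utility and the gaps, leaving a linear form that does
not involve $\Delta$.

\subsection{The Formulations}

The first-stage model, its correctness and its sharpness are due to Hooker
and Williams. CH shorten their sharpness proof by removing a family of
multipliers. The shortened proof still derives $n$ intermediate
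inequalities, tests and normalizes an arbitrary valid inequality, and
constructs multipliers that reproduce it. We take the standard primal route
instead and write a point of the relaxation as an average of feasible
points. The point to notice is that a single cube supplies them all.

CH derive each family of valid inequalities by a case distinction, and they
repeat the calculation for groups. We recognize their coefficient $\beta$ as
a bound on the slope of a chord, which removes the cases. Correctness is a
routine verification in either treatment, and our gain there is modest: one
elimination of variables replaces two inclusions and a four-case assignment.

\section{Defining the Social Welfare Functions}\label{sec:def}

Let $\Delta\geq0$, let $\os1\leq\cdots\leq\os n$ be the sorted entries of
$\vu\in\mathbb{R}^n$, and write $x^+=\max\{x,0\}$. For $1\leq k\leq n$, put
\[
A_k(\vu)=\sum_{i\leq k}(n-i+1)\os i+\sum_{i>k}(\os i-\os1-\Delta)^+ .
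\]
The Hooker-Williams function is $F_1=A_1+(n-1)\Delta$. For $k\geq2$,
equation (6) of CH defines
\begin{equation}\label{eq:F}
F_k(\vu)=
\begin{cases}
A_k(\vu), & \text{if } \os k-\os1\leq\Delta,\\
\sum_i u_i, & \text{otherwise.}
\end{cases}
\end{equation}
In their continuity proof, their four-person example and their MILP models,
CH use instead
\begin{equation}\label{eq:Ft}
\tilde F_k(\vu)=\sum_{i<k}(n-i+1)\os i
+(n-k+1)\min\{\os1+\Delta,\os k\}
+\sum_{i\geq k}(\os i-\os1-\Delta)^+ .
\end{equation}
They treat the two as one function, but the formulas can differ when
$\os k-\os1>\Delta$, and only (\ref{eq:Ft}) is continuous. For example, with
$n=2$ and $\Delta=1$ we have $F_2(1,3)=4$ and $\tilde F_2(1,3)=5$. We prove
the transfer property under both readings.

\section{Properties of the Social Welfare Functions}\label{sec:CM}

Suppose $u_1\leq\cdots\leq u_n$, and let $\ell<h$ satisfy $u_\ell<u_h$. A
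\emph{Chateauneuf-Moyes (C-M) transfer} of size $\epsilon>0$ gives
$\epsilon/\ell$ to each \emph{recipient} $1,\ldots,\ell$ and takes
$\epsilon/(n-h+1)$ from each \emph{donor} $h,\ldots,n$. The resulting vector
must still be sorted. An SWF satisfies the \emph{C-M condition} if, at each
$\vu$, no sufficiently small C-M transfer decreases it.

\begin{theorem}\label{th:CM}
No C-M transfer decreases $A_k$. In particular, $F_k$ satisfies the C-M
condition for $k=1,\ldots,n$.
\end{theorem}

\begin{proof}
For sorted $\vu$, substituting $(x-\Delta)^+=x-\min\{x,\Delta\}$ gives
\begin{equation}\label{eq:key}
A_k(\vu)=\sum_{i=1}^n u_i-\sum_{i>k}\min\{u_i-u_1,\Delta\}
+\Big[(k-1)u_1+\sum_{i=2}^k(n-i)u_i\Big].
\end{equation}
A transfer preserves the total and increases no gap $u_i-u_1$, so we need
only check the bracket. Let $r=(k-\ell)^+$. Every recipient has coefficient
at least $r$ in the bracket, so the recipients add at least $r\epsilon$ to
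it. At most $r$ donors appear in it, and donor $i$ removes
$(n-i)\epsilon/(n-h+1)\leq\epsilon$. Thus $A_k$ does not decrease.

A small transfer stays within one branch of (\ref{eq:F}), because
$u_k-u_1$ does not increase and the condition $u_k-u_1>\Delta$ is open. The
claim for $F_k$ follows.
\end{proof}

For the continuous version, the transfer need not be small.

\begin{theorem}\label{th:CMt}
No C-M transfer, of any size, decreases $\tilde F_k$ for $k=2,\ldots,n$.
\end{theorem}

\begin{proof}
For sorted $\vu$, let $B_k(\vu)=\sum_{i<k}(n-i+1)u_i+\sum_{i\geq k}u_i$.
Its coefficients are nonincreasing, so no transfer decreases it. Now
$\tilde F_k$ equals $A_k$ when $u_k\leq u_1+\Delta$ and $B_k$ otherwise. The
difference $A_k-B_k=\sum_{i>k}(u_k-\min\{u_i,u_1+\Delta\})$ is nonpositive
in the first case and nonnegative in the second. Hence
$\tilde F_k=\min\{A_k,B_k\}$, and Theorem~\ref{th:CM} applies.
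\end{proof}

\section{Mixed Integer Programming Models}\label{sec:MILP}

From now on, party $i$ is a group of size $s_i>0$ whose members each have
utility $u_i$. Individuals are the case $s_i=1$. We fix $M>\Delta$ and, as in
CH, study the models before resource constraints are added. Each stage
maximizes $z$ over a set $H$ of pairs $(\vu,z)$. A model is \emph{correct}
for $H$ if its feasible set projects onto $H$. It is \emph{sharp} if, in
addition, its linear relaxation projects onto the convex hull of $H$.

\subsection{The First Stage}

With $N=\sum_i s_i$, the group version of $F_1$ is
\[
G(\vu)=(N-1)\Delta+\sum_{i=1}^n s_i\max\{u_i-\Delta,\os1\}.
\]
(For individuals, this way of writing it appears in Chen and Hooker 2021.)
Let $H_1$ consist of the pairs with $z\leq G(\vu)$, $\vu\geq\bm0$, and
$u_i-u_j\leq M$ for all $i,j$. The Hooker-Williams constraints, for
$i=1,\ldots,n$, are
\begin{equation}\label{eq:M1}
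\begin{array}{ll}
z\leq(N-1)\Delta+\sum_j s_jv_j & \text{(a)}\\[.5ex]
u_i-\Delta\leq v_i\leq u_i-\Delta\delta_i & \text{(b)}\\[.5ex]
w\leq v_i\leq w+(M-\Delta)\delta_i & \text{(c)}\\[.5ex]
u_i\geq0,\quad \delta_i\in\{0,1\}.
\end{array}
\end{equation}

\begin{theorem}\label{th:M1}
Model (\ref{eq:M1}) is correct for $H_1$.
\end{theorem}

\begin{proof}
Lines (b) and (c) say that $v_i=w$ and $0\leq u_i-w\leq\Delta$ if
$\delta_i=0$, and that $v_i=u_i-\Delta$ and $\Delta\leq u_i-w\leq M$ if
$\delta_i=1$. Eliminating $\delta_i$ leaves $v_i=\max\{u_i-\Delta,w\}$ and
$w\leq u_i\leq w+M$. A suitable $w$ exists exactly when $u_i-u_j\leq M$ for
all $i,j$. The largest one is $\os1$, for which (a) reads $z\leq G(\vu)$.
\end{proof}

\subsection{The Later Stages}

At stage $k\geq2$, the utilities
$\bar u_{i_1}\leq\cdots\leq\bar u_{i_{k-1}}$ are already fixed. Let $I$ index
the remaining parties. In discussing this stage we write
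$\vu=(u_i)_{i\in I}$, and all indices range over $I$. Put
\[
a=\bar u_{i_{k-1}},\qquad b=\bar u_{i_1}+M,\qquad
c=\bar u_{i_1}+\Delta,\qquad S=\sum_i s_i .
\]
The group version of (\ref{eq:Ft}), with its constant terms dropped, is
\[
g(\vu)=S\min\{c,\min_j u_j\}+\sum_j s_j(u_j-c)^+ .
\]
Let $H_k$ consist of the pairs with $z\leq g(\vu)$ and $\vu\in[a,b]^I$. The
CH constraints, for $i\in I$, are
\begin{equation}\label{eq:Mk}
\begin{array}{ll}
z\leq S\sigma+\sum_j s_jv_j & \text{(a)}\\[.5ex]
0\leq v_i\leq M\delta_i,\quad v_i\leq u_i-c+M(1-\delta_i) & \text{(b)}\\[.5ex]
\sigma\leq c,\quad \sigma\leq w & \text{(c)}\\[.5ex]
w\leq u_i\leq w+M(1-\epsilon_i),\quad \sum_j\epsilon_j=1 & \text{(d)}\\[.5ex]
w\geq a,\quad u_i\leq b & \text{(e)}\\[.5ex]
\delta_i,\epsilon_i\in\{0,1\}.
\end{array}
\end{equation}

\begin{theorem}\label{th:Mk}
Model (\ref{eq:Mk}) is correct for $H_k$, for $k=2,\ldots,n$.
\end{theorem}

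\begin{proof}
Lines (d) and (e) force $\vu\in[a,b]^I$. Fix such a $\vu$, and note that $c$
and all the $u_i$ lie in $[b-M,b]$. With the binary variables eliminated,
(b) therefore says $0\leq v_i\leq(u_i-c)^+$, and (d) says $w=\min_j u_j$.
The largest values of $\sigma$ and the $v_i$ can be chosen independently,
and for these (a) reads $z\leq g(\vu)$.
\end{proof}

\section{Sharpness and Valid Inequalities}\label{sec:valid}

Both results of this section come from the chord of a convex function of one
variable. The first uses the fact that the chord meets the function at its
endpoints, and the second that it lies above the function in between.

\begin{theorem}\label{th:sharp}
Model (\ref{eq:M1}) is sharp for $H_1$.
\end{theorem}

\begin{proof}
The projected relaxation is convex and contains $H_1$. Conversely, take a
point of the relaxation and let $m=\os1\geq0$. From
$w\leq v_i\leq u_i\leq v_i+\Delta\leq w+M$ we see that $w\leq m$ and that
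$\vu$ lies in the cube $[m,m+M]^n$. Averaging
$v_i\leq m+(M-\Delta)\delta_i$ and $v_i\leq u_i-\Delta\delta_i$ with weights
$\Delta/M$ and $1-\Delta/M$ cancels $\delta_i$. Hence
$z\leq\Lambda(\vu)$, where $\Lambda$ is the affine function
\[
\Lambda(\vx)=(N-1)\Delta
+\sum_{i=1}^n s_i\Big[m+\Big(1-\frac{\Delta}{M}\Big)(x_i-m)\Big].
\]
At a vertex $\vx$ of the cube, the $i$th bracket is $m$ or $x_i-\Delta$, so
$\Lambda(\vx)\leq G(\vx)$. With $\eta=\Lambda(\vu)-z\geq0$, every vertex thus
gives a point $(\vx,\Lambda(\vx)-\eta)$ of $H_1$. Since $\vu$ is a convex
combination of the vertices, $(\vu,z)$ is the same combination of these
points.
\end{proof}

The inequalities of CH involve the coefficient
\[
\beta=\frac{M-\Delta}{M-(\bar u_{i_{k-1}}-\bar u_{i_1})}=\frac{b-c}{b-a}.
\]
We may take $a<b$, since otherwise $\beta$ is undefined or $H_k$ is empty.

\begin{theorem}\label{th:valid}
For $k\geq2$, every point of $H_k$ satisfies\footnote{The statement of CH
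Theorem 12 interchanges two subscripts in the term $Su_i$. We give the form
that appears in its proof and that reduces to CH Theorem 7.}
\begin{align}
z&\leq\sum_j s_ju_j, \label{eq:v1}\\
z&\leq Su_i+\beta\sum_{j\neq i}s_j(u_j-a),\qquad i\in I. \label{eq:v2}
\end{align}
\end{theorem}

\begin{proof}
Fix the point and let $\phi(x)=\min\{c,\min_j u_j\}+(x-c)^+$, so that
$z\leq\sum_j s_j\phi(u_j)$. We have
$\phi(u_i)\leq\min\{c,u_i\}+(u_i-c)^+=u_i$, which gives (\ref{eq:v1}). The
function $\phi$ is convex and nondecreasing, and its chord over $[a,b]$ has
slope at most $\beta$. Since $\phi(a)\leq\phi(u_i)\leq u_i$,
\[
\phi(u_j)\leq\phi(a)+\beta(u_j-a)\leq u_i+\beta(u_j-a).
\]
Using this for $j\neq i$, and $\phi(u_i)\leq u_i$ for $j=i$, gives
(\ref{eq:v2}).
\end{proof}

This completes the proof of all four parts.

\section{A Sharp Model for the Later Stages}\label{sec:new}

CH report that adding (\ref{eq:v1}) and (\ref{eq:v2}) does not in general
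make their model sharp when $n\geq4$. The last proof bounds each party's
contribution before summing, which suggests imposing the bounds party by
party. We assume $a\leq c$, as is true whenever the CH procedure reaches
stage $k$. Consider the following constraints, for $i\in I$:
\begin{equation}\label{eq:new}
\begin{array}{l}
z\leq S\sigma+\sum_j s_jv_j,\qquad a\leq\sigma\leq c\\[.5ex]
\sigma+v_i\leq u_i\leq b,\qquad a+(c-a)\delta_i+v_i\leq u_i\\[.5ex]
0\leq v_i\leq(b-c)\delta_i,\qquad \delta_i\in\{0,1\}.
\end{array}
\end{equation}
This model has half as many binary variables as (\ref{eq:Mk}). The
techniques behind it are standard. The constraints follow the incremental
pattern of Markowitz and Manne (1957), and the proof rounds with a common
random threshold, as in Bertsimas et al.\ (1999). He and Tawarmalani (2022)
develop related formulations for supermodular composite functions.

\begin{theorem}\label{th:new}
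If $a\leq c$, model (\ref{eq:new}) is correct and sharp for $H_k$.
\end{theorem}

\begin{proof}
The constraints imply $\vu\in[a,b]^I$, $\sigma\leq\min\{c,\min_j u_j\}$ and
$v_i\leq(u_i-c)^+$. For any $\vu\in[a,b]^I$, all these upper bounds are
attained by setting $\delta_i=1$ exactly when $u_i>c$. So the model is
correct, and its projected relaxation contains the convex hull of $H_k$.

Now take a point of the relaxation. Lowering $\delta_i$ if necessary, we may
assume $v_i=(b-c)\delta_i$. Write $\sigma=a+(c-a)p$ with $p\in[0,1]$, let
$T$ be uniform on $[0,1)$, and set
\[
X_i=a+(c-a)\,\mathbf{1}[T<\max\{p,\delta_i\}]+(b-c)\,\mathbf{1}[T<\delta_i].
\]
Then $\mathbb{E}(X_i-c)^+=v_i$ and
$\mathbb{E}\min\{c,\min_j X_j\}\geq\sigma$, so
$\mathbb{E}\,g(\bm X)\geq z$. Also
\[
\mathbb{E}X_i=\max\{\sigma,\;a+(c-a)\delta_i\}+v_i\leq u_i\leq b .
\]
Choose $\lambda_i\in[0,1]$ so that $Y_i=(1-\lambda_i)X_i+\lambda_ib$ has mean
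$u_i$. Since $g$ is nondecreasing, $\eta=\mathbb{E}\,g(\bm Y)-z\geq0$. The
random point $(\bm Y,g(\bm Y)-\eta)$ takes finitely many values, all in
$H_k$, and its mean is $(\vu,z)$.
\end{proof}

\section{Conclusion}

The Chen-Hooker results rest on two elementary facts. Apart from total
utility and truncated gaps, $A_k$ is a linear form whose response to a
transfer can be bounded by counting. Once the lowest utility is given, each
objective is a sum of convex functions of one variable, and their chords
account for both sharpness and the valid inequalities. Whether the sharp
model (\ref{eq:new}) also solves faster in the presence of resource
constraints remains to be tested.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding
algorithms. \emph{Operations Research Letters}, 24:105--114, 1999.
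\item A. Chateauneuf and P. Moyes. Measuring inequality without the
Pigou-Dalton condition. UNU-WIDER Research Paper 2005/02, 2005.
\item V. X. Chen and J. N. Hooker. Balancing fairness and efficiency in an
optimization model. arXiv:2006.05963, 2020.
\item V. X. Chen and J. N. Hooker. Fairness through social welfare
optimization. arXiv:2102.00311, 2021 (revised July 2022).
\item V. X. Chen and J. N. Hooker. Combining leximax fairness and efficiency
in a mathematical programming model. \emph{European Journal of Operational
Research}, 299:235--248, 2022.
\item T. He and M. Tawarmalani. Extracting structure from functional
expressions for continuous and discrete relaxations of MINLP.
arXiv:2205.01442, 2022.
\item J. N. Hooker and H. P. Williams. Combining equity and utilitarianism in
a mathematical programming model. \emph{Management Science},
58:1682--1693, 2012.
\item H. M. Markowitz and A. S. Manne. On the solution of discrete
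programming problems. \emph{Econometrica}, 25:84--110, 1957.
\item I. Preston. Inequality and income gaps. Institute for Fiscal Studies
Working Paper 06/25, 2006.
\end{list}

\end{document}
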